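\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{When Is Risk-Sensitive Policy Gradient Faster?\\ A Tight Iteration Complexity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive Reinforcement Learning (RL) replaces the expected return by a criterion that also responds to its variability. Liu et al.\ (2024) asked whether the exponential utility can reduce the number of policy gradient iterations needed to reach an $\epsilon$-approximate first-order stationary point (FOSP). In this work, we answer the question with matching upper and lower bounds. We measure stationarity by the certainty equivalent, so that nothing is gained by rescaling the utility. Let $H=1/(1-\gamma)$ and let $\beta$ be the risk parameter. For policies whose logits have bounded first and second derivatives, $|\beta|\le1$ and small $\epsilon$, the optimal dimension-free iteration complexity is
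\[
\Theta\Big(\frac{H^{5/2}}{\sqrt{1+|\beta|H}}\,\epsilon^{-2}\Big).
\]
We also give the rate for $|\beta|>1$. The upper bound is attained by a quasi-Newton method that uses one policy gradient per iteration. The lower bound holds for all deterministic methods, and for randomized methods whose range does not grow with the dimension. Even in the risk-neutral case, this improves the known $\cO(H^3\epsilon^{-2})$ bound. Risk sensitivity of either sign saves a further factor $\sqrt{1+|\beta|H}$. If the policy derivatives are bounded only in expectation, we show that it can instead cost a factor exponential in $|\beta|H$.
\end{abstract}

\section{Introduction}
Policy gradient (PG) methods such as REINFORCE \citep{williams} learn a parameterized policy by following estimates of the gradient of the expected return. In finance, driving and robotics, rare bad outcomes matter more than an average shows. Risk-sensitive RL accounts for them by changing the objective, and the exponential utility \citep{howard,noorani} is one of the oldest choices.

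It is natural to ask what this change does to the cost of optimization. \citet{liu} observed in experiments that moderate risk aversion can speed up REINFORCE. Their main theorem explains this by smoothness constants. It states that $L_\beta=\alpha L$ with $\alpha<1$, where $L$ is the risk-neutral constant of \citet{yuan}, and their $\cO(\epsilon^{-2})$ iteration bound is proportional to that constant. This leaves three difficulties. First, their ratio is $\alpha=e^{|\beta|x}/(|\beta|x)$ for a return $x$. It is always at least $e$, so the hypothesis $\alpha<1$ cannot be met as stated. Second, multiplying the utility by a small number reduces its smoothness constant without making the problem easier. Third, comparing two upper bounds does not compare two complexities. We therefore address the following question: \emph{On a common scale, what is the optimal iteration complexity as a function of the risk parameter and the horizon?}

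In this paper, we use the certainty equivalent $\Phi_\beta=\beta^{-1}\log\E[e^{\beta R}]$ of the return $R$ as the common scale. We determine the number of iterations needed to ensure $\E\norm{\nabla\Phi_\beta(\theta)}\le\epsilon$, up to absolute constants, for small $\epsilon$. Table~\ref{tab} places the result next to earlier bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcll}
\hline
Reference & Type & Policy class & Iterations to reach a FOSP\\ \hline
\citet{yuan} & RN & Assumption \ref{a1} or \ref{a2} & $\cO(H^3\epsilon^{-2})$\\
\citet{liu} & RS & Assumption \ref{a1} & $\cO(\epsilon^{-2})$, for the expected utility\\
Ours & RN & Assumption \ref{a2} & $\Theta(H^{5/2}\epsilon^{-2})$\\
Ours & RS & Assumption \ref{a2} & $\Theta(H^{5/2}(1+|\beta|H)^{-1/2}\epsilon^{-2})$\\
Ours & RS & Assumption \ref{a1} & $\Omega(e^{|\beta|H}\epsilon^{-2})$\\ \hline
\end{tabular}
\caption{\textbf{Iteration complexities for risk-neutral (RN) and risk-sensitive (RS) objectives.} Here $|\beta|\le1$, $\epsilon$ is small, the policy constants are fixed, and the initial gap is bounded by $H$.}
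\label{tab}
\end{table}

Our contributions are the following:
\begin{itemize}
\item We give a PG method whose $\epsilon^{-2}$ term is governed by the sensitivity of $\Phi_\beta$ to the logits, which can be much smaller than the smoothness constant (Theorem~\ref{thm:upper}). The bound holds for every real $\beta$, with exact or sampled gradients, and the iteration count has no exponential factor.
\item We prove a matching lower bound on an explicit finite MDP (Theorem~\ref{thm:lower}). This determines the ratio of the risk-sensitive and risk-neutral complexities (Corollary~\ref{cor}).
\item Our policy assumption is standard, but it is stronger than that of \citet{liu}. Under their assumption, we find the best smoothness constant of the expected utility, which gives $\alpha<1$ exactly when $\beta<0$. We also show that their assumption permits an exponential slowdown on the common scale (Proposition~\ref{prop}).
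\end{itemize}

\section{Related Work}
\subsection{Safe Reinforcement Learning}
\citet{nass} and \citet{noorani} developed likelihood-ratio policy gradients for exponential criteria, and \citet{granados} derived actor-critic versions. \citet{vijayan} studied PG for smooth risk measures. On the statistical side, \citet{fei} showed that regret must depend exponentially on the product of the risk parameter and the horizon. \citet{essakine} obtained tight sample bounds for identifying a near-optimal policy. The work closest to ours is \citet{liu}, whose question and setting we take up.

\subsection{Iteration Complexity and Convergence Analysis}
\citet{papini22} and \citet{yuan} bounded the smoothness constant of the expected return. The latter bound gives $\cO(H^3\epsilon^{-2})$ iterations, the best we know of for the policy classes considered here. Variance reduction \citep{papini18,fang,xu,zhang} lowers the number of trajectories to $\cO(\epsilon^{-3})$. \citet{paczolay} obtained this rate without assumptions on the importance weights, and proved lower bounds in a black-box model with parameter-dependent rewards. The lower bounds of \citet{cesani} and \citet{barua} concern risk-neutral optimality gaps.

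For general $L$-smooth functions with initial gap $\delta_0$, \citet{carmon20} proved that order $L\delta_0\epsilon^{-2}$ queries are necessary, even if each query returns all derivatives. We use their hard function. Doing better requires structure. For a convex function composed with a smooth map, the relevant constant is the outer Lipschitz constant times the inner curvature \citep{drus}. We find the same product here, although our outer function is nonconvex and unknown to the algorithm.

Our matrix update and its dynamic regret analysis are adapted from \citet{jiang}. They learn a Lipschitz Hessian online and obtain $\cO(d^{1/4}\epsilon^{-13/8})$ gradient queries in dimension $d$. Our Hessian need not be Lipschitz. We learn only its Gauss--Newton part, and we remove the dimension with Grothendieck's inequality.

\section{Preliminaries}
\subsection{Markov Decision Process (MDP)}
An MDP has a measurable state space $\mathcal S$, a finite action space $\mathcal A$, a transition kernel, an initial distribution, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$. We write
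\[
H=\frac1{1-\gamma},\qquad R=\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad R_h=\sum_{t<h}\gamma^tr(s_t,a_t).
\]
The policy $\pi_\theta(a\mid s)$ is positive and twice continuously differentiable in $\theta\in\R^d$. The norm $\norm{\cdot}$ is the Euclidean or operator norm, and $\norm{\cdot}_F$ is the Frobenius norm. A function is $K$-smooth if its gradient is $K$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

\subsection{Risk-Neutral REINFORCE Algorithm}
REINFORCE performs gradient ascent on $J(\theta)=\E_\theta[R]$. \citet{yuan} and \citet{liu} analyze it under the following condition.

\begin{assumption}[Bounds in expectation]\label{a1}
For all $s$ and $\theta$,
\[
\E_{a\sim\pi_\theta(\cdot\mid s)}\norm{\nabla\log\pi_\theta(a\mid s)}^2\le F_1^2,\qquad
\E_{a\sim\pi_\theta(\cdot\mid s)}\norm{\nabla^2\log\pi_\theta(a\mid s)}\le F_2 .
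\]
\end{assumption}
Then $J$ is smooth with constant $L=(F_1^2+F_2)H^2$, and exact gradient ascent needs $\cO(LH\epsilon^{-2})$ iterations. Our main results use pointwise bounds.

\begin{assumption}[Smooth logits]\label{a2}
We have $\pi_\theta(a\mid s)\propto e^{z_\theta(s,a)}$, where $\norm{\nabla z_\theta(s,a)}\le G$ and $\norm{\nabla^2z_\theta(s,a)}\le\kappa$ for all $s,a,\theta$. Enlarging $G$ if necessary, we take $\kappa\le G^2$.
\end{assumption}
Choosing $z_\theta=\log\pi_\theta$ shows that this covers the bounded score and Hessian assumption of \citet{papini18} and \citet{xu}. No third derivative is assumed.

\subsection{Counting Iterations}
A method starts at $\theta_0$, moves to one new parameter $\theta_k$ in each iteration, and returns one of its iterates $\hat\theta$. It reaches an \emph{$\epsilon$-FOSP} of $f$ if $\E\|\nabla f(\hat\theta)\|\le\epsilon$. In our lower bounds, the method knows the MDP. At each iterate it also learns the logits and all their derivatives, at every state and action. It can therefore compute exact gradients and Hessians, and simulate any number of trajectories.

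We call a method \emph{admissible} if it is deterministic, or if it is randomized and $\norm{\theta_k-\theta_0}$ always satisfies a bound independent of $d$. That bound may depend arbitrarily on $k$, $\epsilon$ and the problem constants. Under Assumption~\ref{a2}, sampled REINFORCE with a fixed stepsize is admissible, and so is the method below.

\section{Risk-Sensitive Policy Gradient Algorithm}
For $\beta\ne0$, the expected utility and its certainty equivalent are
\[
J_\beta(\theta)=\frac1\beta\E_\theta[e^{\beta R}],\qquad \Phi_\beta(\theta)=\frac1\beta\log\E_\theta[e^{\beta R}],
\]
and we set $\Phi_0=J$. The two objectives rank policies in the same way, and $\nabla J_\beta=\E_\theta[e^{\beta R}]\,\nabla\Phi_\beta$. Adding a constant to all rewards rescales $\nabla J_\beta$ but leaves $\nabla\Phi_\beta$ unchanged. Moreover, for every $\beta$, the value $\Phi_\beta$ lies in $[0,H]$ and equals the return when the return is deterministic. This is why we compare different values of $\beta$ through $\Phi_\beta$. For $\beta<0$, an $\epsilon$-FOSP of $\Phi_\beta$ is also an $\epsilon$-FOSP of $J_\beta$, the criterion of \citet{liu}.

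The algorithm has a radius $\eta$ and a bound $K_2$. It starts with $B_0=0$ and receives a gradient estimate $g_k$ at each $\theta_k$. For $k=0,\dots,T-1$, it sets
\begin{equation}\label{alg}
\begin{aligned}
u_k&\in\operatorname*{arg\,max}_{\norm u\le\eta}\ \langle g_k,u\rangle+\tfrac12u^\top B_ku, &\qquad \theta_{k+1}&=\theta_k+u_k,\\
e_k&=g_{k+1}-g_k-B_ku_k, & B_{k+1}&=\Pi\Big(B_k+\frac{e_ku_k^\top+u_ke_k^\top}{2\eta^2}\Big).
\end{aligned}
\end{equation}
Here $\Pi$ is the projection onto $\{\norm B_F\le K_2\}$, which is a rescaling. The first line is a standard trust-region subproblem \citep{more}. The output is uniform on $\theta_1,\dots,\theta_T$. With exact gradients, one can instead return the iterate with the smallest gradient, and the method is then deterministic. Appendix~\ref{app:sample} gives REINFORCE-type estimates $g_k$.

\section{Iteration Complexity Comparison}
Our bounds use the quantities
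\[
b=|\beta|H,\qquad V=\frac H{1+b},\qquad M=H\log\Big(1+\sqrt{\tfrac{1+b}H}\Big)\ge1,
\]
and the product
\begin{equation}\label{eq:Lambda}
\Lambda_\beta=VM=\frac{\log\big(1+\sqrt{1-\gamma+|\beta|}\big)}{(1-\gamma)(1-\gamma+|\beta|)}
\asymp\begin{cases}H^{3/2}/\sqrt{1+|\beta|H},&|\beta|\le1,\\[2pt] H\log(1+|\beta|)/|\beta|,&|\beta|>1.\end{cases}
\end{equation}

\subsection{Comparison by Smoothness Constants}
We begin in the setting of \citet{liu}.

\begin{prop}\label{prop}
Let $\beta\ne0$ and $F_0=\min\{F_1^2,F_2\}$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a1}, $J_\beta$ is $L_\beta$-smooth, where
\[
L_\beta=\frac{F_0+F_2}2\,\alpha H^2\le\frac\alpha2L,\qquad
\alpha=\frac{e^{\max\{\beta,0\}H}}{H^2}\sum_{t\ge0}\frac{1-e^{-b\gamma^t}}{|\beta|}.
\]
No smaller constant is valid for all instances, and $\alpha<1$ if and only if $\beta<0$.
\item[(ii)] Every admissible method needs at least $\lfloor cF_0V^2e^b\epsilon^{-2}\rfloor$ iterations to reach an $\epsilon$-FOSP of $\Phi_\beta$ on some instance satisfying Assumption~\ref{a1}.
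\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:prop}. Part (i) gives the conclusion that \citet{liu} sought, for every $\beta<0$. Part (ii) shows that this gain does not carry over to the common scale. For $F_1^2\asymp F_2$ and $b\ge C\log H$, the lower bound exceeds the risk-neutral upper bound. Its proof uses a rare action with a very large score, which Assumption~\ref{a2} excludes.

Two questions remain under that assumption. (1) \textbf{Optimal rate}: \emph{Which quantity governs the number of iterations?} (2) \textbf{Range of improvement}: \emph{For which $\beta$ is this number smaller than at $\beta=0$, and by how much?}

\subsection{Risk-Sensitive Iteration Complexity}
Let $\Phi_{\beta,h}$ be the certainty equivalent of the truncated return $R_h$. The next lemma splits its curvature into two parts.

\begin{lemma}\label{lem:split}
Suppose that Assumption~\ref{a2} holds. For a sufficiently large absolute constant $C_0$, put
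\[
K_1=C_0\kappa\Lambda_\beta,\qquad K_2=C_0V(MG)^2,\qquad K_3=C_0V(MG)^3 .
\]
For every $h\ge1$, the function $f=\Phi_{\beta,h}$ is $2K_2$-smooth, and there are symmetric matrices $A(\theta)$ such that, for all $\theta$ and $u$,
\begin{gather}
\norm{A(\theta)}_F\le K_2,\qquad \norm{A(\theta+u)-A(\theta)}_F\le K_3\norm u,\label{eq:A}\\
\norm{\nabla f(\theta+u)-\nabla f(\theta)-A(\theta)u}\le K_1\norm u+K_3\norm u^2.\label{eq:taylor}
\end{gather}
\end{lemma}
Since $VM^2\le H^2$, letting $h\to\infty$ shows that $\Phi_\beta$ is $CG^2H^2$-smooth for every $\beta$. Plain gradient ascent therefore keeps its risk-neutral iteration bound, up to a constant. The lemma also shows how to do better. The large part $A$ of the curvature changes slowly and has bounded Frobenius norm, so it can be learned from gradients in any dimension. Only $K_1$ then limits the step length when $\epsilon$ is small.

\begin{theorem}\label{thm:upper}
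Suppose that Assumption~\ref{a2} holds. Let $\beta\in\R$, $0<\epsilon\le G\Lambda_\beta$ and $0<\delta_0\le H$, and suppose that $\sup_\theta\Phi_\beta(\theta)-\Phi_\beta(\theta_0)\le\delta_0$. With the parameters in \eqref{eq:params} and $g_k=\nabla\Phi_\beta(\theta_k)$, method \eqref{alg} reaches an $\epsilon$-FOSP of $\Phi_\beta$ in
\begin{equation}\label{eq:T}
T\le C\,\frac{\kappa\,\delta_0\,\Lambda_\beta}{\epsilon^2}+C\Big(1+\frac{\delta_0}V\Big)\Big(\frac{G\Lambda_\beta}\epsilon\Big)^{5/3}
\end{equation}
iterations. The same number of iterations suffices with sampled gradients, using $\widetilde\cO(e^bG^3H^6\epsilon^{-3})$ trajectories in total, each of length $\widetilde\cO(H)$.
\end{theorem}
Here $\widetilde\cO$ hides logarithms of $H$, $G$, $1/\epsilon$ and $1/\delta_0$. We prove Lemma~\ref{lem:split} in Appendix~\ref{app:split} and Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. Tabular softmax and log-linear policies have $\kappa=0$, so only the second term remains. Its exponent $5/3$ agrees with the one \citet{carmon17} obtain, up to a logarithm, for functions with Lipschitz third derivatives.

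\subsection{Characterizing the Relative Performance}
To answer Question (1), we show that the first term of \eqref{eq:T} is necessary.

\begin{theorem}\label{thm:lower}
Let $\beta\in\R$, $0<\kappa\le G^2$, $\epsilon>0$ and $0<\delta_0\le H/\max\{1,|\beta|\}$. There is a finite deterministic MDP with two actions and the following property. For every admissible method, there are a dimension $d$ and a policy class satisfying Assumption~\ref{a2}, with initial gap at most $\delta_0$, on which the method needs at least
\[
\big\lfloor c\,\kappa\,\delta_0\,\Lambda_\beta\,\epsilon^{-2}\big\rfloor
\]
iterations to reach an $\epsilon$-FOSP of $\Phi_\beta$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. There we also show that the smoothness constant of $J$ can be of order $G^2H^2$ under Assumption~\ref{a2}. The improvement from $H^3$ to $H^{5/2}$ therefore cannot be obtained by sharpening $L$.

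Let $n_\beta$ be the least number of iterations in which an admissible method reaches an $\epsilon$-FOSP of $\Phi_\beta$ on all instances, of all dimensions, with the given $\gamma,G,\kappa,\delta_0$. The two theorems answer Question (2).

\begin{coro}\label{cor}
For the parameters of Theorem~\ref{thm:lower} and all sufficiently small $\epsilon$,
\[
n_\beta\asymp\frac{\kappa\,\delta_0\,\Lambda_\beta}{\epsilon^2},\qquad
\frac{n_\beta}{n_0}\asymp\begin{cases}(1+|\beta|H)^{-1/2},&|\beta|\le1,\\[2pt] \log(1+|\beta|)/(|\beta|\sqrt H),&|\beta|>1.\end{cases}
\]
If $G=\kappa=1$, $\delta_0=H$ and $|\beta|\le1$, it is enough that $\epsilon\le c(1+|\beta|H)^{-2}$.
\end{coro}
\begin{proof}
As $\epsilon\to0$, the first term of \eqref{eq:T} tends to infinity and dominates the second. In the special case, the ratio of the second term to the first is at most $C(\epsilon M^2/V)^{1/3}$, and $M^2/V\le(1+b)^2$. The formula for $n_\beta/n_0$ follows from \eqref{eq:Lambda}.
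\end{proof}
The speedup begins when $|\beta|$ is of order $1-\gamma$, which is the lower end of the range proposed by \citet{liu}. It has the same order for risk-averse and risk-seeking agents.

\section{Conclusions}
We determined the small-$\epsilon$ iteration complexity of policy optimization with exponential utility and smooth logits. It is the product of the initial gap, the curvature of the logits, the sensitivity $\Lambda_\beta$ and $\epsilon^{-2}$. This improves the risk-neutral bound by $\sqrt H$ and shows that risk sensitivity reduces the complexity further. With derivative bounds that hold only in expectation, the comparison can reverse by an exponential factor.

\textbf{Limitations and Future Work.} Our results compare worst-case iteration counts for different objectives, and we report no experiments. The optimal rate uses a $d\times d$ matrix and a trust-region step, so an iteration costs more than one of REINFORCE. The trajectory bound contains $e^{|\beta|H}$, and we do not claim that it is optimal. The lower bounds need large dimension and count every parameter at which the policy is evaluated. We have not proved them for randomized methods of unrestricted range, or for $\delta_0>H/|\beta|$ when $|\beta|>1$.

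\begin{thebibliography}{99}\small
\bibitem[Barua and Khodadadian(2026)]{barua} A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
\bibitem[Carmon et~al.(2017)]{carmon17} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
\bibitem[Carmon et~al.(2020)]{carmon20} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem[Cesani et~al.(2026)]{cesani} L. Cesani, M. Papini and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
\bibitem[Drusvyatskiy and Paquette(2019)]{drus} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Mathematical Programming}, 178:503--558, 2019.
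\bibitem[Essakine and Vernade(2026)]{essakine} A. Essakine and C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
\bibitem[Fang et~al.(2018)]{fang} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem[Fei et~al.(2020)]{fei} Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. NeurIPS, 2020.
\bibitem[Granados and Pacheco(2026)]{granados} A. Granados and J. Pacheco. Risk-sensitive exponential actor critic. arXiv:2602.07202, 2026.
\bibitem[Howard and Matheson(1972)]{howard} R. Howard and J. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18:356--369, 1972.
\bibitem[Jiang et~al.(2024)]{jiang} R. Jiang, A. Mokhtari and F. Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. arXiv:2412.02175, 2024.
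\bibitem[Krivine(1979)]{krivine} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics}, 31:16--30, 1979.
\bibitem[Liu et~al.(2024)]{liu} R. Liu, A. Gupta, E. Noorani and P. Tokekar. Towards efficient risk-sensitive policy gradient: An iteration complexity analysis. arXiv:2403.08955, 2024.
\bibitem[Mor\'e and Sorensen(1983)]{more} J. Mor\'e and D. Sorensen. Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing}, 4:553--572, 1983.
\bibitem[Nass et~al.(2019)]{nass} D. Nass, B. Belousov and J. Peters. Entropic risk measure in policy search. arXiv:1906.09090, 2019.
\bibitem[Noorani and Baras(2021)]{noorani} E. Noorani and J. Baras. Risk-sensitive REINFORCE: A Monte Carlo policy gradient algorithm for exponential performance criteria. CDC, 2021.
\bibitem[Paczolay et~al.(2026)]{paczolay} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
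\bibitem[Papini et~al.(2018)]{papini18} M. Papini, D. Binaghi, G. Canonaco, M. Pirotta and M. Restelli. Stochastic variance-reduced policy gradient. ICML, 2018.
\bibitem[Papini et~al.(2022)]{papini22} M. Papini, M. Pirotta and M. Restelli. Smoothing policies and safe policy gradients. \emph{Machine Learning}, 111, 2022.
\bibitem[Vijayan and Prashanth(2022)]{vijayan} N. Vijayan and L. A. Prashanth. A policy gradient approach for optimization of smooth risk measures. arXiv:2202.11046, 2022.
\bibitem[Williams(1992)]{williams} R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.
\bibitem[Xu et~al.(2020)]{xu} P. Xu, F. Gao and Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.
\bibitem[Yuan et~al.(2022)]{yuan} R. Yuan, R. Gower and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.
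\bibitem[Zhang et~al.(2021)]{zhang} J. Zhang, C. Ni, Z. Yu, C. Szepesv\'ari and M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS, 2021.
\end{thebibliography}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

We use one elementary fact repeatedly. If $\varphi\ge0$ is $K$-smooth on $\R^d$, then a gradient step of size $1/K$ shows that $\norm{\nabla\varphi}^2\le2K\varphi$. Applying this to $\varphi$ and to $\Delta-\varphi$ gives
\begin{equation}\label{eq:landau}
0\le\varphi\le\Delta\quad\Longrightarrow\quad\norm{\nabla\varphi}^2\le K\Delta .
\end{equation}
In particular, if $K$-smooth functions converge uniformly, then so do their gradients, and the limit is $K$-smooth.

\section{Proof of Lemma \ref{lem:split}}\label{app:split}
Let $\cB$ be the space of bounded measurable functions on $\mathcal S\times\mathcal A$, with the supremum norm. Fix any reference policy $\pi^0$. For $z\in\cB$, let $\pi^z\propto\pi^0e^z$, and let $\Psi(z)$ be the certainty equivalent of $R_h$ under $\pi^z$. The map $z\mapsto\pi^z$ is infinitely Fr\'echet differentiable on $\cB$. The expectation of a bounded function of the first $h$ steps is a bounded $h$-linear form evaluated at $(\pi^z,\dots,\pi^z)$. Hence $\Psi$ is infinitely Fr\'echet differentiable.

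\begin{lemma}\label{lem:logit}
For all $z$, $h$ and $i\in\{1,2,3\}$, the multilinear form $\dd^i\Psi(z)$ has norm at most $CVM^i$.
\end{lemma}
\begin{proof}
By polarization, it suffices to bound the derivatives at $0$ of $\psi(\lambda)=\Psi(z+\lambda y)$, where $\norm y_\infty\le1$. We assume $\beta\ne0$. The case $\beta=0$ follows by continuity, since $\psi$ is jointly smooth in $(\lambda,\beta)$. Expectations are under $\pi^z$, and $\cF_t=\sigma(s_0,a_0,\dots,s_t)$.

\emph{Likelihood ratios.} The likelihood ratio of the first $t$ actions under $\pi^{z+\lambda y}$ is an $\cF_t$-martingale. Its logarithm is
\[
\sum_{k<t}\Big(\lambda y(s_k,a_k)-\log\sum_a\pi^z(a\mid s_k)e^{\lambda y(s_k,a)}\Big).
\]
Write the first three derivatives of this logarithm at $0$ as $S_t$, $-v_t$ and $-w_t$. Then $0\le v_t\le t$ and $|w_t|\le2t$. Also, $S_t$ is a martingale whose increments lie, conditionally on the past, in an interval of length $2$. The derivatives of the ratio itself are the martingales
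\[
D^{(1)}_t=S_t,\qquad D^{(2)}_t=S_t^2-v_t,\qquad D^{(3)}_t=S_t^3-3S_tv_t-w_t .
\]
They vanish at $t=0$ and satisfy $|D_t^{(i)}|\le C(|S_t|+\sqrt t)^i$. Let $W=e^{\beta R_h}/\E[e^{\beta R_h}]$, and let $m_i=\E[WD_t^{(i)}]$, which is the same for all $t\ge h$. Differentiating the logarithm in $\psi$ gives
\begin{equation}\label{eq:cumulant}
\beta\psi'(0)=m_1,\qquad\beta\psi''(0)=m_2-m_1^2,\qquad\beta\psi'''(0)=m_3-3m_1m_2+2m_1^3 .
\end{equation}

\emph{Moments under the tilted law.} Let $Q$ be the probability measure with density $W$. Put $t_j=j\lceil H\rceil$, $b_j=be^{-j}$ and $W_j=\E[W\mid\cF_{t_j}]$. Given $\cF_{t_j}$, the variable $\beta R_h$ lies in an interval of length $b\gamma^{t_j}\le b_j$. Therefore
\begin{equation}\label{eq:W}
W/W_j\in[e^{-b_j},e^{b_j}],\qquad W_{j+1}/W_j\in[e^{-b_j},e^{b_j}].
\end{equation}
Let $X_j=S_{t_{j+1}}-S_{t_j}$. By \eqref{eq:W} and the Azuma--Hoeffding inequality,
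\[
Q(|X_j|>x)\le e^{b_j}\,\E\big[W_j\Pr(|X_j|>x\mid\cF_{t_j})\big]\le2\exp\Big(b_j-\frac{x^2}{2\lceil H\rceil}\Big).
\]
We also have $|X_j|\le2\lceil H\rceil$. Integrating the tail gives
\[
(\E_Q|X_j|^3)^{1/3}\le C\sigma_j,\qquad \sigma_j=\min\big\{H,\sqrt{H(1+b_j)}\big\}\ge\sqrt H .
\]
Let $j_0$ be the first $j\ge0$ with $b_j\le1$. If $b\le H$, a geometric sum gives $\sum_{j\le j_0}\sigma_j\le C\sqrt{H(1+b)}\le CM$. If $b>H$, there are at most $1+\log(b/H)$ indices with $b_j>H$. Each contributes $H$, and the remaining indices up to $j_0$ contribute at most $CH$ in total. So again $\sum_{j\le j_0}\sigma_j\le CM$. The sequence $\sigma_j$ is nonincreasing, and $\sqrt{t_j}\le C\sum_{k<j}\sigma_k$. Minkowski's inequality now yields
\begin{equation}\label{eq:moment}
\E_Q|D^{(i)}_{t_j}|\le C\Big(\sum_{k<j}\sigma_k\Big)^i\le CM^i(1+j-j_0)^i\qquad(j\ge j_0).
\end{equation}

\emph{Summing over blocks.} By the martingale property,
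\[
\E[WD^{(i)}_{t_{j+1}}]-\E[WD^{(i)}_{t_j}]=\E\big[(W_{j+1}-W_j)D^{(i)}_{t_{j+1}}\big].
\]
For $j\ge j_0$, \eqref{eq:W} gives $|W_{j+1}-W_j|\le2b_jW_{j+1}$. Hence
\[
|m_i|\le\E_Q|D^{(i)}_{t_{j_0}}|+2\sum_{j\ge j_0}b_j\,\E_Q|D^{(i)}_{t_{j+1}}| .
\]
If $b\le1$, then $j_0=0$, the first term vanishes, and $b_j=be^{-j}$. If $b>1$, we use $b_j\le e^{j_0-j}$. In both cases \eqref{eq:moment} gives $|m_i|\le C\min\{1,b\}M^i$. The lemma follows from \eqref{eq:cumulant} and $\min\{1,b\}/|\beta|\le2V$.
\end{proof}

We pass to matrices with the real Grothendieck inequality, whose constant is less than $2$ \citep{krivine}. It states that, for a finite real array $(q_{kl})$ and Euclidean vectors $x_k,y_l$ of norm at most $1$,
\[
\Big|\sum_{k,l}q_{kl}\langle x_k,y_l\rangle\Big|\le2\max_{|\xi_k|,|\zeta_l|\le1}\Big|\sum_{k,l}q_{kl}\xi_k\zeta_l\Big| .
\]
Let $q$ be a bounded bilinear form on $\cB$, and let $x,y:\mathcal S\times\mathcal A\to\R^d$ be bounded and measurable. Write $q[x,y]$ for the $d\times d$ matrix obtained by applying $q$ to their coordinate functions. Then
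\begin{equation}\label{eq:groth}
\norm{q[x,y]}_F\le2\norm q\,\sup\norm x\,\sup\norm y .
\end{equation}
To see this, suppose first that $x,y$ take the values $x_k,y_k$ on the cells $E_k$ of a finite partition. For $\norm P_F\le1$, we have $\langle P,q[x,y]\rangle=\sum_{k,l}q(1_{E_k},1_{E_l})\langle x_k,Py_l\rangle$ and $\norm{Py_l}\le\norm{y_l}$. Grothendieck's inequality gives \eqref{eq:groth}. The general case follows by uniform approximation.

Now take $\pi^0=\pi_{\theta_0}$ and replace $z_\theta$ by $z_\theta-z_{\theta_0}$. By Assumption~\ref{a2}, $\theta\mapsto z_\theta$ is a $G$-Lipschitz and continuously differentiable map into $\cB$, and $f(\theta)=\Psi(z_\theta)$. Thus $\nabla f(\theta)=\dd\Psi(z_\theta)[\nabla z_\theta]$. Define
\[
A(\theta)=\dd^2\Psi(z_\theta)[\nabla z_\theta,\nabla z_\theta].
\]
Lemma~\ref{lem:logit} and \eqref{eq:groth} give $\norm{A(\theta)}_F\le CVM^2G^2$. Changing the three occurrences of $\theta$ one at a time gives
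\[
\norm{A(\theta+u)-A(\theta)}_F\le C(VM^3G^3+VM^2G\kappa)\norm u\le CV(MG)^3\norm u,
\]
since $\kappa\le G^2$ and $M\ge1$. This proves \eqref{eq:A}. Finally,
\[
\nabla f(\theta+u)-\nabla f(\theta)=\dd\Psi(z_{\theta+u})[\nabla z_{\theta+u}-\nabla z_\theta]+\int_0^1\dd^2\Psi(z_{\theta+\lambda u})[\nabla z_\theta,\nabla z_{\theta+\lambda u}]\,u\,\dd\lambda .
\]
Testing against a unit vector shows that the first term has norm at most $CVM\kappa\norm u\le K_1\norm u$. By the estimates just used, the matrix in the integral has norm at most $K_2$ and differs from $A(\theta)$ by at most $K_3\norm u$. This proves \eqref{eq:taylor}. It also shows that $f$ is smooth with constant $K_1+K_2\le2K_2$.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsection{Analysis of the Update}
\begin{lemma}\label{lem:opt}
Let $f$ satisfy \eqref{eq:A} and \eqref{eq:taylor}, with $\sup f-f(\theta_0)\le\delta$. Suppose that $\E\norm{g_k-\nabla f(\theta_k)}^2\le\xi^2$ for all $k$, and put $\zeta=K_1\eta+K_3\eta^2$. Then method \eqref{alg} satisfies
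\[
\frac1T\sum_{k=1}^T\E\norm{\nabla f(\theta_k)}\le\frac{2\delta}{\eta T}+4\zeta+7\xi+4\sqrt{K_2K_3\eta^3}+\frac{2K_2\eta}{\sqrt T}.
\]
\end{lemma}
\begin{proof}
Write $A_k=A(\theta_k)$, $\xi_k=\norm{g_k-\nabla f(\theta_k)}$, $p_k=g_k+B_ku_k$ and $w_k=(A_k-B_k)u_k$. By \eqref{eq:taylor},
\begin{equation}\label{eq:pred}
\norm{\nabla f(\theta_{k+1})-p_k-w_k}\le\zeta+\xi_k,\qquad\norm{e_k-w_k}\le\zeta+\xi_k+\xi_{k+1}.
\end{equation}
At a global solution of the trust-region subproblem, there is $\lambda\ge0$ with $p_k=\lambda u_k$, $B_k\preceq\lambda I$ and $\lambda(\eta-\norm{u_k})=0$ \citep{more}. Hence
\[
\langle g_k,u_k\rangle+\tfrac12u_k^\top B_ku_k=\lambda\norm{u_k}^2-\tfrac12u_k^\top B_ku_k\ge\tfrac\eta2\norm{p_k}.
\]
Integrating \eqref{eq:taylor} along the step gives
\[
f(\theta_{k+1})-f(\theta_k)\ge\langle\nabla f(\theta_k),u_k\rangle+\tfrac12u_k^\top A_ku_k-\tfrac\eta2\zeta\ge\tfrac\eta2\big(\norm{p_k}-\norm{w_k}-2\xi_k-\zeta\big).
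\]
Together with \eqref{eq:pred}, this yields
\begin{equation}\label{eq:step}
\norm{\nabla f(\theta_{k+1})}\le\tfrac2\eta\big(f(\theta_{k+1})-f(\theta_k)\big)+2\norm{w_k}+2\zeta+3\xi_k .
\end{equation}

It remains to bound $w_k$ on average. The matrix added to $B_k$ in \eqref{alg} has Frobenius norm at most $\norm{e_k}/\eta$. Its inner product with $B_k-A_k$ is $-\langle w_k,e_k\rangle/\eta^2$. Since $\Pi$ is nonexpansive and fixes $A_k$,
\[
\norm{B_{k+1}-A_k}_F^2\le\norm{B_k-A_k}_F^2+\frac{\norm{e_k-w_k}^2-\norm{w_k}^2}{\eta^2}.
\]
By \eqref{eq:A}, we also have $\norm{B_{k+1}-A_{k+1}}_F^2\le\norm{B_{k+1}-A_k}_F^2+4K_2K_3\eta$. Summing over $k$ gives
\[
\sum_{k<T}\norm{w_k}^2\le\eta^2K_2^2+4TK_2K_3\eta^3+\sum_{k<T}\norm{e_k-w_k}^2 .
\]
By \eqref{eq:pred}, $\E\norm{e_k-w_k}^2\le(\zeta+2\xi)^2$. The Cauchy--Schwarz inequality then gives
\[
\frac1T\sum_{k<T}\E\norm{w_k}\le\frac{K_2\eta}{\sqrt T}+2\sqrt{K_2K_3\eta^3}+\zeta+2\xi .
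\]
Averaging \eqref{eq:step} over $k$ completes the proof.
\end{proof}

\subsection{Choice of Parameters}
Let $x=G\Lambda_\beta/\epsilon\ge1$, and let $c_0\in(0,1)$ be a small absolute constant. With $1/0=\infty$, set
\begin{equation}\label{eq:params}
\eta=c_0\min\Big\{\frac\epsilon{\kappa\Lambda_\beta},\frac{x^{-2/3}}{MG}\Big\},\qquad T=\Big\lceil\frac{16\delta_0}{\eta\epsilon}+x^{2/3}\Big\rceil,\qquad K_2=C_0V(MG)^2 .
\end{equation}
Since $MG/\epsilon=x/V$, this $T$ satisfies \eqref{eq:T}.

Let $h$ be the least positive integer with $\gamma^hH\le\min\{\delta_0,c_0^2\epsilon^2/(4K_2)\}$, and let $f=\Phi_{\beta,h}$. We have $0\le\Phi_\beta-f\le\gamma^hH$, so the initial gap of $f$ is at most $2\delta_0$. The function $\Phi_\beta$ is $2K_2$-smooth, as a uniform limit of its truncations. Thus \eqref{eq:landau} gives $\norm{\nabla\Phi_\beta-\nabla f}\le c_0\epsilon$ everywhere. In particular, exact gradients of $\Phi_\beta$ meet the hypothesis of Lemma~\ref{lem:opt} with $\xi=c_0\epsilon$.

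Using $VMG=x\epsilon$, we get
\[
K_1\eta\le C_0c_0\epsilon,\quad K_3\eta^2\le C_0c_0^2\epsilon x^{-1/3},\quad\sqrt{K_2K_3\eta^3}\le C_0c_0^{3/2}\epsilon,\quad\frac{K_2\eta}{\sqrt T}\le C_0c_0\epsilon .
\]
Lemma~\ref{lem:opt} with $\delta=2\delta_0$ now gives
\[
\frac1T\sum_{k=1}^T\E\norm{\nabla\Phi_\beta(\theta_k)}\le\frac\epsilon4+(8+14C_0)c_0\epsilon\le\epsilon
\]
for small $c_0$. This proves the theorem for exact gradients.

\subsection{Sampled Gradients}\label{app:sample}
We need estimates with $\E\norm{g_k-\nabla f(\theta_k)}^2\le(c_0\epsilon)^2$. We apply the recursive estimator of \citet{fang} and \citet{xu} to the numerator and denominator of the gradient. As in \citet{zhang}, short steps keep the importance weights bounded.

For a trajectory of length $h$, define
\[
Y=\frac{e^{\beta R_h}}{\min\{1,e^{\beta H}\}}\in[1,e^b],\qquad U=\frac{Y-1}\beta,\qquad \Sigma_\theta=\sum_{t<h}\nabla\log\pi_\theta(a_t\mid s_t),
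\]
with $U=R_h$ if $\beta=0$. Let $Z_\theta=\E_\theta[Y]$. Since $\E_\theta[\Sigma_\theta]=0$, we have $\nabla f(\theta)=\E_\theta[U\Sigma_\theta]/Z_\theta$. Moreover,
\[
|U|\le2VY,\qquad\E_\theta[Y^2]\le e^bZ_\theta^2,\qquad\norm{\Sigma_\theta}\le2Gh,\qquad\norm{\nabla\Sigma_\theta}\le(2\kappa+G^2)h\le3G^2h .
\]
Put $\Gamma=4VGh$ and $X_\theta=(U\Sigma_\theta/\Gamma,\,Y)\in\R^{d+1}$. Then $\norm{X_\theta}\le\sqrt2\,Y$ and $\norm{\nabla f}\le\Gamma$. The mean of $X_\theta$ is $\mu(\theta)=(Z_\theta\nabla f(\theta)/\Gamma,\,Z_\theta)$.

Let $q=\lceil1/(Gh\eta)\rceil$. If $q$ divides $k$, let $\hat\mu_k$ be the average of $X_{\theta_k}$ over $N$ fresh trajectories from $\pi_{\theta_k}$. Otherwise, let $\hat\mu_k-\hat\mu_{k-1}$ be the average of
\[
X_{\theta_k}-\varrho_kX_{\theta_{k-1}},\qquad\varrho_k=\prod_{t<h}\frac{\pi_{\theta_{k-1}}(a_t\mid s_t)}{\pi_{\theta_k}(a_t\mid s_t)},
\]
over $\lceil N/q\rceil$ such trajectories. Write $\hat\mu_k=(\hat a,\hat Z)$. Let $g_k$ be the projection of $\Gamma\hat a/\hat Z$ onto the ball of radius $\Gamma$, with $g_k=0$ if $\hat Z\le0$. Then
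\begin{equation}\label{eq:ratio}
\norm{g_k-\nabla f(\theta_k)}\le4\Gamma\norm{\hat\mu_k-\mu(\theta_k)}/Z_{\theta_k}.
\end{equation}
Indeed, if $\norm{\hat\mu_k-\mu(\theta_k)}\le Z_{\theta_k}/2$, then $\hat Z\ge Z_{\theta_k}/2$, and subtracting the two ratios gives \eqref{eq:ratio}. Otherwise the right side exceeds $2\Gamma$.

Let $k_0$ be the last multiple of $q$ not exceeding $k$, and condition on the history before sampling at $k_0$. We have $\norm{\theta_k-\theta_{k_0}}\le1/(Gh)$, so $Z_{\theta_k}/Z_{\theta_{k_0}}\in[e^{-2},e^2]$. Recursive steps occur only if $Gh\eta<1$. In that case $qGh\eta\le2$ and $|\log\varrho_k|\le2Gh\eta$, and therefore $\norm{X_{\theta_k}-\varrho_kX_{\theta_{k-1}}}\le CGh\eta\,Y$. The error $\hat\mu_k-\mu(\theta_k)$ is a sum of martingale differences. Its conditional second moment is at most
\[
Ce^bZ_{\theta_{k_0}}^2\Big(\frac1N+q\,\frac{(Gh\eta)^2}{N/q}\Big)\le\frac{Ce^bZ_{\theta_{k_0}}^2}N .
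\]
By \eqref{eq:ratio}, $N=\lceil Ce^b\Gamma^2/\epsilon^2\rceil$ gives the required accuracy.

The number of trajectories is at most $N+T+2NT/q\le T+N(1+2Gh\eta T)$. From \eqref{eq:params}, $\eta T\le16\delta_0/\epsilon+2/(MG)\le18H/\epsilon$. Since $h=\widetilde\cO(H)$, $V\le H$ and $GH^2/\epsilon\ge1$, the total is $\widetilde\cO(e^b(GH^2/\epsilon)^3)$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{A Bounded Hard Function}
\citet[Section 4]{carmon20} construct, for each $m\ge1$, an infinitely differentiable function $\bar f_m:\R^m\to\R$ with the following properties.
\begin{enumerate}
\item[(a)] It is $\ell_1$-smooth for an absolute constant $\ell_1$. It is a sum of $m$ terms, each of absolute value at most $e\sqrt{2\pi e}<12$, so $|\bar f_m|\le12m$.
\item[(b)] If $|x_m|<1$, then $\norm{\nabla\bar f_m(x)}>1$.
\item[(c)] If $|x_j|<1/2$ for all $j\ge i$, then $\bar f_m(y)=\bar f_m(y_1,\dots,y_i,0,\dots,0)$ for all $y$ near $x$.
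\end{enumerate}
The next lemma is their rotation argument. We include it because we need a function of bounded range.

\begin{lemma}\label{lem:chain}
Let $K,\Delta,\epsilon'>0$ and $m=\lfloor K\Delta/(24\ell_1\epsilon'^2)\rfloor\ge1$. Consider an admissible method that receives the value and all derivatives of a function $\varphi$ at its iterates. There are $d$ and an infinitely differentiable, $K$-smooth $\varphi:\R^d\to[0,\Delta]$ such that, with probability at least $1/2$, $\norm{\nabla\varphi(\theta_k)}>\epsilon'$ for all $k<m$.
\end{lemma}
\begin{proof}
For a matrix $O$ with orthonormal columns $o_1,\dots,o_m$, let
\[
\varphi(\theta)=\frac\Delta2+\frac{\ell_1\epsilon'^2}K\,\bar f_m\Big(\frac K{\ell_1\epsilon'}O^\top(\theta-\theta_0)\Big).
\]
The range and smoothness follow from (a). Run the method, answering its query at $\theta_k$ with the function obtained by replacing $o_{k+2},\dots,o_m$ by zero. Then $\theta_k$ depends only on $o_1,\dots,o_k$ and the method's randomness. Suppose that
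\begin{equation}\label{eq:hidden}
|\langle o_j,\theta_k-\theta_0\rangle|<\frac{\ell_1\epsilon'}{2K}\qquad\text{for all }0\le k<j\le m .
\end{equation}
Then the answers agree with those of $\varphi$ by (c), and the gradient bound follows from (b).

For a deterministic method, take $d=2m$. Choose each $o_j$ orthogonal to the earlier columns and to $\theta_k-\theta_0$ for all $k<j$. This ensures \eqref{eq:hidden}. For a randomized method, let $\bar r$ bound $\norm{\theta_k-\theta_0}$ for $k<m$, and draw $O$ uniformly. Then $\E\langle o_j,\theta_k-\theta_0\rangle^2\le\bar r^2/(d-m)$ for $k<j$. By Chebyshev's inequality and a union bound, \eqref{eq:hidden} has probability at least $1/2$ for large $d$. By averaging, the same is true for some fixed $O$.
\end{proof}

\subsection{An MDP with Sensitivity of Order $\Lambda_\beta$}
The actions are $\pm1$. Let $n$ be the least odd integer with $n\ge\frac H4\log(e+|\beta|)$. During the first $n$ steps, the reward is zero and the state records the time and the sum of the actions. Let $X$ be the sum of these $n$ actions. The process then enters one of two absorbing states, with rewards $0$ and $1$. For $\beta\ge0$, it enters the rewarding state when $X>0$. For $\beta<0$, it does so when $X<0$.

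Let $\psi(\lambda)$ be the certainty equivalent of the policy with logits $z(s,a)=\lambda a$. Put $P(\lambda)=\Pr_\lambda(X>0)$ and $b'=b\gamma^n$. Up to an additive constant,
\[
\psi=\frac1\beta\log\big(1+(e^{b'}-1)P\big)\quad(\beta\ne0),\qquad\psi=\gamma^nHP\quad(\beta=0).
\]
Lemma~\ref{lem:logit}, with $h\to\infty$, shows that $\psi$ is $C\Lambda_\beta$-Lipschitz. Let $\lambda_0=\frac14\sqrt{(1+b')/n}$. We claim that
\begin{equation}\label{eq:slope}
|\psi'|\ge c\Lambda_\beta\ \text{ on }[-2\lambda_0,-\lambda_0],\qquad\min\{1,\lambda_0\}\Lambda_\beta\ge\frac{cH}{\max\{1,|\beta|\}} .
\end{equation}

Fix $\lambda$ in this interval. Since $\lambda<0$,
\[
P'(\lambda)=\E_\lambda\big[(X-n\tanh\lambda)1_{X>0}\big]\ge n\tanh(\lambda_0)P(\lambda).
\]
We have $P(0)=1/2$, $\E_0[X\mid X>0]\le\sqrt n$ and $\cosh\lambda\le e^{\lambda^2/2}$. Jensen's inequality gives
\[
P(\lambda)=\frac{\E_0[e^{\lambda X}1_{X>0}]}{\cosh^n\lambda}\ge\frac12e^{-|\lambda|\sqrt n-n\lambda^2/2}\ge\frac12e^{-1-b'} .
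\]
Hence $(e^{b'}-1)P\ge c\min\{1,b'\}$. For $\beta\neq0$, it follows that
\[
|\psi'|=\frac{P'}{|\beta|P}\cdot\frac{(e^{b'}-1)P}{1+(e^{b'}-1)P}\ge c\,n\tanh(\lambda_0)\min\{1/|\beta|,\gamma^nH\}.
\]
The final bound also holds for $\beta=0$, since then $P\ge1/(2e)$.

Since $\gamma\ge1/2$, we have $\gamma^H\ge1/4\ge e^{-2}$. Together with $n\le\frac H4\log(e+|\beta|)+2$, this gives $\gamma^n\ge\frac14(e+|\beta|)^{-1/2}$. In particular, $\min\{1/|\beta|,\gamma^nH\}\ge cV$. There are two cases.
\begin{itemize}
\item If $|\beta|\le1$, then $n\asymp H$ and $\lambda_0\asymp\sqrt{(1+b)/H}\le C$. So $n\tanh\lambda_0\ge cM$ and $\min\{1,\lambda_0\}\Lambda_\beta\ge cH$.
\item If $|\beta|>1$, then $n\asymp M$ and $b'\ge cH\sqrt{|\beta|}\ge cn$, so $\lambda_0\ge c$. Again $n\tanh\lambda_0\ge cM$, and now $\min\{1,\lambda_0\}\Lambda_\beta\ge cH/|\beta|$.
\end{itemize}
This proves \eqref{eq:slope}.

\subsection{The Hard Policy Class}
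Let $\Delta=c_1\delta_0/\Lambda_\beta$, where $c_1$ is a small absolute constant. By \eqref{eq:slope} and the hypothesis on $\delta_0$, we have $\Delta\le\min\{1,\lambda_0\}$. For a $\kappa$-smooth function $\varphi:\R^d\to[0,\Delta]$, define
\[
z_\theta(s,a)=a\,(\varphi(\theta)-2\lambda_0).
\]
Then $\norm{\nabla^2z_\theta}\le\kappa$, and $\norm{\nabla z_\theta}^2\le\kappa\Delta\le G^2$ by \eqref{eq:landau}. So Assumption~\ref{a2} holds. The objective is $\Phi_\beta=\psi(\varphi-2\lambda_0)$. Its initial gap is at most $C\Lambda_\beta\Delta\le\delta_0$, and $\norm{\nabla\Phi_\beta}\ge c\Lambda_\beta\norm{\nabla\varphi}$ everywhere.

Everything the method learns at an iterate is determined by the value and derivatives of $\varphi$ there. Apply Lemma~\ref{lem:chain} with $K=\kappa$ and $\epsilon'=2\epsilon/(c\Lambda_\beta)$. If $m=0$, there is nothing to prove. Otherwise, with probability at least $1/2$, all of $\theta_0,\dots,\theta_{m-1}$ have $\norm{\nabla\Phi_\beta}>2\epsilon$. No output chosen among them is an $\epsilon$-FOSP. Since $m\ge\lfloor c\kappa\delta_0\Lambda_\beta\epsilon^{-2}\rfloor$, the theorem follows.\qed

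\medskip
For $\beta=0$, consider the same MDP with $d=1$ and $z_\theta(s,a)=aG\theta$. Then $J$ takes values in $[0,H]$ and has slope at least $cGH^{3/2}$ somewhere. By \eqref{eq:landau}, its smoothness constant is at least $cG^2H^2$, as claimed after Theorem~\ref{thm:lower}.

\section{Proof of Proposition \ref{prop}}\label{app:prop}
Let $u(x)=e^{\beta x}/\beta$, and let $\omega_t$ be the largest increase of $u$ over a subinterval of $[0,H]$ of length $\gamma^tH$. The extremal interval is the leftmost one for $\beta<0$ and the rightmost one for $\beta>0$. Hence $\sum_t\omega_t=\alpha H^2$. On $(0,H]$, we have $u'<1$ for $\beta<0$ and $u'>1$ for $\beta>0$. Since $\sum_t\gamma^tH=H^2$, it follows that $\alpha<1$ exactly when $\beta<0$.

\emph{Upper bound in (i).} Fix a unit direction in $\R^d$, and let $\ell_k'$ and $\ell_k''$ be the first two derivatives of $\log\pi_\theta(a_k\mid s_k)$ in that direction. Given $s_k$, we have $\E[\ell_k'^2]=-\E[\ell_k'']\le F_0$. The negative part of $\ell_k''$ therefore satisfies
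\[
\E[(\ell_k'')^-]=\tfrac12\E\big[|\ell_k''|-\ell_k''\big]\le\tfrac12(F_2+F_0).
\]
The second derivative of the likelihood ratio of the first $t$ actions is
\[
D_t=\Big(\sum_{k<t}\ell_k'\Big)^2+\sum_{k<t}\ell_k''\ge-\sum_{k<t}(\ell_k'')^- .
\]
Assumption~\ref{a1} bounds $\nabla\pi_\theta$ and $\nabla^2\pi_\theta$ uniformly, so we may differentiate under the expectation. As $u(R_t)$ is nondecreasing in $t$, the second derivative of $\E[u(R_h)]$ is
\[
\sum_{t=1}^h\E\big[(u(R_t)-u(R_{t-1}))D_t\big]\ge-\sum_{k<h}\E\big[(\ell_k'')^-(u(R_h)-u(R_k))\big]\ge-L_\beta .
\]
For the other direction, use $\bar R_t=R_t+\sum_{k=t}^{h-1}\gamma^k$. This sequence is nonincreasing, $\bar R_0$ is constant, and $\bar R_h=R_h$. The same second derivative equals
\[
\sum_{t=1}^h\E\big[(u(\bar R_t)-u(\bar R_{t-1}))D_t\big]\le\sum_{k<h}\E\big[(\ell_k'')^-(u(\bar R_k)-u(\bar R_h))\big]\le L_\beta .
\]
Letting $h\to\infty$ shows that $J_\beta$ is $L_\beta$-smooth.

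\emph{Sharpness in (i).} Take two actions, with action $1$ chosen with probability $p$ in every state. For $\beta<0$, the reward is $0$ until action $1$ is first taken, and $1$ from that step on. For $\beta>0$, exchange the two rewards. Up to a sign and an additive constant, $J_\beta=\sum_tp(1-p)^t\omega_t$. It suffices to find scalar parameterizations satisfying Assumption~\ref{a1}, and points at which $p\to0$, $p'\to0$ and $p''\to(F_0+F_2)/2$.

Write $p=\sin^2w(\theta)$ with $0<w<\pi/2$. The two expectations in Assumption~\ref{a1} equal
\[
4w'^2\qquad\text{and}\qquad\max\{4w'^2,\,2|w''\sin2w|\}\le4\max\{w'^2,|ww''|\}.
\]
Also, $p'=w'\sin2w$ and $p''=w''\sin2w+2w'^2\cos2w$. For small $\nu>0$, start with
\[
w(\theta)=\big(\nu^4+\sin^2(\sqrt{F_0}\,\theta/2)\big)^{1/2}.
\]
Then $4w'^2\le F_0\cos^2(\sqrt{F_0}\,\theta/2)$ and $4ww''+4w'^2=F_0\cos(\sqrt{F_0}\,\theta)$. So $4w'^2\le F_0$ and $4|ww''|\le F_0$ everywhere. At $\theta=\nu$, we have $w\to0$, $4w'^2\to F_0$ and $ww''\to0$ as $\nu\to0$.

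Add to $w$ a smooth bump $v$ with $v''(\nu)=\max|v''|=F_2/(4w(\nu))$. Taking its support to be a short enough interval around $\nu$ makes $v$ and $v'$ as small as we wish. Assumption~\ref{a1} then holds up to a factor $1+o(1)$, and $p,p',p''$ have the required limits at $\nu$. Rescaling $\theta$ by a factor $1-o(1)$ restores the assumption exactly.

\emph{Proof of (ii).} Let the first action decide between the returns $0$ and $H$. Action $1$, of probability $p$, gives $H$ if $\beta>0$ and $0$ if $\beta<0$. Up to an additive constant, $\Phi_\beta=\beta^{-1}\log(1+(e^b-1)p)$. Set $\Delta=e^{-b}/4$, $K=F_0/4$ and $p=\Delta+\varphi(\theta)$, where $\varphi:\R^d\to[0,\Delta]$ is $K$-smooth. By \eqref{eq:landau},
\[
\E\norm{\nabla\log\pi_\theta}^2=\frac{\norm{\nabla\varphi}^2}{p(1-p)}\le2K,\qquad
\E\norm{\nabla^2\log\pi_\theta}\le2K+\frac{\norm{\nabla\varphi}^2}{p(1-p)}\le4K .
\]
So Assumption~\ref{a1} holds. Since $(e^b-1)p\le1/2$ and $(1-e^{-b})/|\beta|\ge V$,
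\[
\norm{\nabla\Phi_\beta}\ge\frac{2(e^b-1)}{3|\beta|}\norm{\nabla\varphi}\ge\frac23e^bV\norm{\nabla\varphi}.
\]
Applying Lemma~\ref{lem:chain} with $\epsilon'=3\epsilon/(e^bV)$, as in Appendix~\ref{app:lower}, gives the lower bound $\lfloor cF_0V^2e^b\epsilon^{-2}\rfloor$.\qed

\end{document}
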